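\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\thetas}{\theta^\ast}
\newcommand{\ws}{w^\ast}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sumjm}{\sum_{j=1}^{m}}
\newcommand{\sumin}{\sum_{i=1}^{n}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp limit theory for discriminative composite likelihood estimation with any number of sub-likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discriminative maximum composite likelihood estimator (D-McLE) of Ferrari and Zheng combines $m$ sub-likelihoods through exponentially tilted, data-dependent weights. Its existing theory consists of consistency and a normal limit for fixed $m$. We give error bounds and distributional approximations whose constants depend neither on $m$ nor on the dependence among the sub-likelihoods. With $n$ observations and population tilting parameter $\alpha\in(0,\infty]$, the estimation error is at most of order $\min\{\sqrt{(1+\alpha)/n},\,n^{-1/4}\}$, and no estimator does better in general. Our main result is a Berry--Esseen bound, with a matching lower bound, together with consistent standard errors. It also corrects the published asymptotic variance, which can be too small by an arbitrarily large factor under incompatible sub-models. When the best sub-models are tied, we obtain an explicit approximation, uniform in $m$, that is in general neither normal nor centered.
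\end{abstract}

\section{Introduction}

Composite likelihoods replace an intractable joint density by a weighted product of marginal or conditional densities \citep{Lindsay88,Varin11}. The number of factors, $m$, can easily exceed the sample size, $n$: a pairwise likelihood on ten sites already has 45 factors. With so many factors it is hard to be sure that all of them are correctly specified, and it is natural to let the data decide how much weight each one receives.

Let $Y_1,\dots,Y_m$ be low-dimensional variables built from a random vector $X$, with working densities $f_j(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb{R}^p$. \citet{FZ16} proposed to maximize $\sum_j w_j\ell_{nj}(\theta)$, where $\ell_{nj}$ is the $j$th average log-likelihood, over both $\theta$ and the weights $w$ at Kullback--Leibler divergence $\xi$ from uniform weights. The optimal weights are proportional to $\exp\{\hat\alpha\,\ell_{nj}(\theta)\}$ for a tilting parameter $\hat\alpha$, whose population counterpart we call $\alpha$. Their main result states that the resulting estimator, the D-McLE, is consistent and asymptotically normal. It treats a fixed number of sub-likelihoods, gives no rate of approximation, and implicitly requires $\alpha<\infty$. They leave the behavior for large $m$ as an open problem.

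This paper addresses that problem. Our results hold for every $m$ and for arbitrary dependence among $Y_1,\dots,Y_m$.
\begin{enumerate}
\item The error is at most of order $\min\{\sqrt{(1+\alpha)/n},\,n^{-1/4}\}$, with no factor $\log m$ (Proposition \ref{rate}). This rate cannot be improved by any estimator (Proposition \ref{minimax}).
\item The normal approximation over convex sets has error at most $C(\gamma+\alpha/\sqrt\lambda)/\sqrt n$, where $\gamma$ is the usual third-moment ratio and $\lambda$ is a normalized variance (Proposition \ref{main}). Wald regions are valid whenever this bound tends to zero. The bound is attained, up to a constant, simultaneously in $n$, $\alpha$ and $\lambda$ (Proposition \ref{sharp}).
\item When the best sub-models are tied, the weights stay random in the limit. We find the resulting law, uniformly in $m$ (Proposition \ref{ties}), and locate the value of $\xi$ that separates the two regimes (Proposition \ref{fixed}).
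\end{enumerate}
The covariance matrix in the second result differs from that of \citet{FZ16} when some sub-models are incompatible. Section \ref{ex2} shows that the correction is needed.

We know of no later work on the limit law of the D-McLE, but several neighboring problems have been studied. \citet{CoxReid04} examined large-$m$ behavior with fixed weights. \citet{HF21} and \citet{CF21} select sparse weights from a large set of sub-likelihoods; their weights come from penalized criteria based on score covariances, and not from tilting. \citet{GW26} average many independent estimators and show that estimating the weights creates a bias which limits how many can be combined. Proposition \ref{sharp} exhibits an effect of the same kind. Tilting of independent observations goes back at least to \citet{Choi00}; see also \citet{Dewaskar23}. \citet{Dentcheva17} and \citet{Duchi21} prove central limit theorems for risk functionals of the distribution of the observations. Here the objects being tilted are instead $m$ dependent sample averages. For a minimax problem over group weights, \citet{Guo25} show that similar groups can lead to non-normal limits. Limits with random weights are also familiar from model averaging \citep{Hjort03}. Our proofs use the Pythagorean identity of \citet{Csiszar75}, the quadratic growth method of perturbation analysis \citep{Bonnans00}, and the Berry--Esseen inequality for nonlinear statistics of \citet{SZ22}.

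Section \ref{sec2} describes the estimator and its target. Section \ref{sec3} states its properties, and Section \ref{sec4} gives two examples showing that the bounds are sharp. Section \ref{sec5} discusses what remains open. Proofs are collected in the Appendix.

\section{Methodology}\label{sec2}

\subsection{The weighted composite likelihood}

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, and put
\[
\ell_{nj}(\theta)=\frac1n\sumin\log f_j(Y_j^{(i)}|\theta),\qquad \ell_j(\theta)=E\log f_j(Y_j|\theta).
\]
The partial scores are $u_j(y,\theta)=\nabla\log f_j(y|\theta)$ and $u_{nj}=\nabla\ell_{nj}$. None of the sub-models is assumed to be correct. We drop the index $j$ to denote a whole array, as in $\ell_n(\theta)=(\ell_{nj}(\theta))_{j\le m}$. For an array $y$ of scalars, vectors or matrices we write $w\cdot y=\sum_jw_jy_j$. The Euclidean norm is $|\cdot|$.

Let $\omega=(1/m,\dots,1/m)$, and let $\omega_S$ be the uniform distribution on $S\subseteq\{1,\dots,m\}$. For probability vectors write $D(w\|\nu)=\sum_jw_j\log(w_j/\nu_j)$. Define
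\[
\W=\{w: D(w\|\omega)\le\xi\},\qquad \rho(z)=\max_{w\in\W}w\cdot z\quad(z\in\mathbb{R}^m).
\]
The function $\rho$ is the entropic value-at-risk of \citet{Ahmadi12}. Let $(\thetahat,\hat w)$ be any measurable maximizer of $w\cdot\ell_n(\theta)$ over $\Theta\times\W$. Then $\thetahat$ is the D-McLE.

\subsection{Tilted weights and the target parameter}\label{tilt}

For $z\in\mathbb{R}^m$ and $t\ge0$, let $\kappa_z(t)$ be the divergence from $\omega$ of the weights proportional to $e^{tz_j}$. This function is continuous and nondecreasing. It starts at $0$ and tends to $\log(m/k)$, where $k$ is the number of maximal coordinates of $z$. Put
\[
A(z)=\inf\{t\ge0:\kappa_z(t)\ge\xi\}\in[0,\infty].
\]
For $\xi>0$, $A(z)$ is finite exactly when $\xi<\log(m/k)$. If it is finite, let $W(z)$ be the weights proportional to $e^{A(z)z_j}$. Since $\log\{mW_j(z)\}=A(z)\{z_j-W(z)\cdot z\}+\xi$, every probability vector $w$ satisfies
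\begin{equation}\label{pyth}
A(z)\{W(z)-w\}\cdot z=D(w\|W(z))+\xi-D(w\|\omega).
\end{equation}
Hence $W(z)$ is the unique maximizer defining $\rho(z)$. If $A(z)=\infty$, then $\rho(z)=\max_jz_j$, and we let $W(z)$ be uniform on the maximal coordinates. In both cases, for $\xi\le\log m$, some maximizer has divergence exactly $\xi$. Thus $\thetahat$ agrees with the estimator of \citet{FZ16}, who impose an equality constraint.

The target $\thetas$ is the maximizer of $M(\theta)=\rho\{\ell(\theta)\}$. We write
\[
M^\ast=M(\thetas),\quad \alpha=A\{\ell(\thetas)\},\quad \ws=W\{\ell(\thetas)\},\quad \mu_j=\nabla\ell_j(\thetas),\quad H_j=\nabla^2\ell_j(\thetas).
\]
A large $\alpha$ means that the best sub-models have nearly equal expected log-likelihoods. The mean score $\mu_j$ vanishes if the $j$th sub-model is correct at $\thetas$.

\section{Properties}\label{sec3}

\subsection{Large sample behavior of $\thetahat$ and standard errors}

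Fix a constant $B\ge1$. The sub-models, their number, the law of $X$ and $\xi$ may all change with $n$, subject to the following conditions.
\begin{itemize}
\item[(A1)] We have $0<\xi\le B$, and $\Theta$ is compact and convex with diameter at most $B$. Each $\log f_j(y|\cdot)$ is three times continuously differentiable, and $E\exp\{F_j(X)/B\}\le2$ for every $j$, where
$F_j(X)=\max_{0\le k\le3}\sup_{\theta\in\Theta}|\nabla^k\log f_j(Y_j|\theta)|$.
\item[(A2)] The ball of radius $1/B$ about $\thetas$ lies in $\Theta$, and $M^\ast-M(\theta)\ge|\theta-\thetas|^2/B$ on $\Theta$.
\end{itemize}
Both conditions involve only the marginal laws of the $Y_j$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$ and $p$.

\begin{proposition}\label{rate}
Assume (A1) and (A2), and allow $\alpha=\infty$. For all $m$, $n$ and $x\ge1$,
\[
P\left[|\thetahat-\thetas|>Cx\min\left\{\sqrt{\frac{1+\alpha}{n}},\ n^{-1/4}\right\}\right]\le4e^{-x}.
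\]
\end{proposition}

So the D-McLE is consistent however fast $m$ grows. For the normal approximation we require that the population weights be neither too concentrated nor too flat. Let $a_j=\log(m\ws_j)$, so that $\ws\cdot a=\xi$ when $\alpha<\infty$.
\begin{itemize}
\item[(A3)] We have $\alpha<\infty$, $\ m\sum_j(\ws_j)^2\le B$, and $v\equiv\sum_j\ws_j(a_j-\xi)^2\ge1/B$.
\end{itemize}
This condition allows $\alpha$ to diverge with $n$. It holds automatically, with a larger $B$, if $\xi\ge1/B$ and $\alpha\le B$. Indeed, the $a_j$ are then bounded, and $\xi=\log(\ws\cdot e^{\xi-a})\le Cv$.

Let $r_j\in\mathbb{R}^p$ be the residuals from the least squares regression of $\mu_j$ on $(1,\ell_j(\thetas))$ with weights $\ws_j$. Define
\begin{equation}\label{JK}
J=-\sumjm\ws_j\left(H_j+\alpha r_jr_j^T\right),\qquad
\psi(X)=\sumjm\ws_j\left\{u_j(Y_j,\thetas)+\alpha r_j\log f_j(Y_j|\thetas)\right\},
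\end{equation}
and $K=\Var\{\psi(X)\}$. When $K$ is nonsingular, put
\[
\tau=1+\alpha\Big(\sum_j\ws_j|\mu_j|^2\Big)^{1/2},\qquad \lambda=\frac{\lambda_{\min}(K)}{\tau^2},\qquad \gamma=E|K^{-1/2}\psi(X)|^3.
\]
Let $\hat r$, $\hat J$ and $\hat\psi$ be obtained by replacing $\thetas,\ell_j,\ws,\alpha$ with $\thetahat,\ell_{nj},\hat w$ and $\hat\alpha=A\{\ell_n(\thetahat)\}$. Finally, let $\hat K=n^{-1}\sum_i\hat\psi(X^{(i)})\hat\psi(X^{(i)})^T$. The following is our main result.

\begin{proposition}\label{main}
Assume (A1)--(A3) and that $K$ is nonsingular. Then $J\succeq(2/B)I_p$, and for all $m$ and $n$,
\begin{equation}\label{BE}
\sup_{\mathcal{C}\ \mathrm{convex}}\left|P\{\sqrt n\,K^{-1/2}J(\thetahat-\thetas)\in\mathcal{C}\}-P\{N_p(0,I_p)\in\mathcal{C}\}\right|\le\frac{C}{\sqrt n}\left(\gamma+\frac{\alpha}{\sqrt\lambda}\right).
\end{equation}
Along any sequence of models for which the right side tends to zero,
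$n(\thetahat-\thetas)^T\hat J\hat K^{-1}\hat J(\thetahat-\thetas)$ converges in distribution to $\chi^2_p$.
\end{proposition}

The proof shows that $\gamma\le C\lambda^{-3/2}$. So if $\alpha$ is bounded and $K$ stays nondegenerate, as can happen with strongly dependent sub-likelihoods, the error in (\ref{BE}) is $O(n^{-1/2})$ with no restriction on $m$. With independent sub-likelihoods, $\lambda$ is typically of order $1/m$. The proposition then gives normality at the faster rate $\sqrt{mn}$ provided $\alpha^2m=o(n)$. Section \ref{ex1} shows that this restriction cannot be relaxed.

The asymptotic covariance is $J^{-1}KJ^{-1}$. If all $\mu_j$ vanish, it is the sandwich matrix of \citet{FZ16}. Otherwise there are two differences. Their version of $J$ has $\mu_j$ in place of $r_j$, because it treats the tilting parameter as locally constant in $\theta$. Their version of $K$ omits the second term of $\psi$. That term comes from $(\hat w-\ws)\cdot\mu$, which is of order $n^{-1/2}$ and cannot be neglected.

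\subsection{Large sample behavior under ties}

The bound (\ref{BE}) is uninformative once $\alpha$ is of order $\sqrt n$ or larger. This is the case, for instance, if the $Y_j$ have a common law and a common working model. The next condition describes a group of sub-models that are tied up to sampling error and separated from the rest.
\begin{itemize}
\item[(A4)] We have $\xi\le\log m-1/B$, and there is a set $S$ of size $m_S\ge me^{-\xi}$ such that:
\begin{itemize}
\item[(i)] $\mu_j=0$ and $|\ell_j(\thetas)-M^\ast|\le B/\sqrt n$ for $j\in S$;
\item[(ii)] $\ell_j(\thetas)\le M^\ast-1/B$ for $j\notin S$;
\item[(iii)] $\Var\{\log f_j(Y_j|\thetas)-\log f_l(Y_l|\thetas)\}\ge1/B$ for distinct $j,l\in S$.
\end{itemize}
\end{itemize}
Define $A_S$ and $W_S$ as in Section \ref{tilt}, with index set $S$ and radius $\xi_S=\xi-\log(m/m_S)$. Let $(Z_j,U_j)_{j\in S}$ be jointly normal, with $EZ_j=\sqrt n\{\ell_j(\thetas)-M^\ast\}$, $EU_j=0$, and the same covariance matrix as $(\log f_j(Y_j|\thetas),u_j(Y_j,\thetas))_{j\in S}$. Put
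\[
\Gamma=-\{W_S(Z)\cdot H\}^{-1}\{W_S(Z)\cdot U\}.
\]

\begin{proposition}\label{ties}
As $n\to\infty$, the bounded Lipschitz distance between the laws of $\sqrt n(\thetahat-\thetas)$ and $\Gamma$ tends to zero, uniformly over all $m$ and all models satisfying (A1), (A2) and (A4).
\end{proposition}

For a fixed model, the two regimes meet at a critical value of $\xi$.

\begin{proposition}\label{fixed}
Fix the sub-models, the law of $X$ and $\xi\in(0,\log m)$, and assume (A1) and (A2). Let $S$ be the set of indices maximizing $\ell_j(\thetas)$, and let $\xi_c=\log(m/m_S)$.
\begin{itemize}
\item[(i)] If $\xi<\xi_c$, then $\sqrt n(\thetahat-\thetas)$ converges in distribution to $N_p(0,J^{-1}KJ^{-1})$. Here the exponential moment in (A1) may be replaced by $EF_j^2<\infty$.
\item[(ii)] If $\xi\ge\xi_c$, then $\mu_j=0$ for all $j\in S$. If no two of the variables $\log f_j(Y_j|\thetas)$, $j\in S$, are almost surely equal, then $\sqrt n(\thetahat-\thetas)$ converges in distribution to $\Gamma$.
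\end{itemize}
\end{proposition}

At $\xi=\xi_c$ we have $W_S=\omega_S$, so $\Gamma$ is normal, with the sandwich covariance of the uniformly weighted likelihood on $S$. For $\xi>\xi_c$ the weights $W_S(Z)$ are random, and $\Gamma$ need not be normal or have mean zero.

\subsection{Error under incompatible models}

Suppose now that only the first $m^\ast$ sub-models may be incompatible with a parameter $\theta_0$. We assume that, for some $\bar\ell$ and all $\theta\in\Theta$,
\begin{equation}\label{drift}
\ell_j(\theta)\le\bar\ell\quad(j\le m^\ast),\qquad
\ell_j(\theta)+|\theta-\theta_0|^2/B\le\ell_j(\theta_0)=\bar\ell\quad(j>m^\ast).
\end{equation}
This covers the normal location model with shifted components, for which \citet{FZ16} derive an approximate worst-case bias by Taylor expansion.

\begin{proposition}\label{bias}
Assume (A1) and (\ref{drift}), and let $\Theta$ contain the ball of radius $1/B$ about $\theta_0$. Let $m^\ast/m\le\pi_0$ with $0<\pi_0<1/2$, and let $-\log(1-\pi_0)\le\xi<-\log\pi_0$. Then $\thetas=\theta_0$, $\alpha=\infty$, and
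\[
E|\thetahat-\theta_0|^2\le C'n^{-1/2},
\]
where $C'$ depends only on $B,p,\pi_0,\xi$. The order $n^{-1/2}$ is attained in the normal location model with $m=3$ and $m^\ast=1$.
\end{proposition}

In this range of $\xi$ the incompatible sub-models have no effect on the target, and the limit theory that applies is the one for ties. In the correlation example of \citet{FZ16}, four of ten pairs are incompatible. The range then starts at $\log(10/6)\approx0.51$, which is where they observed their estimates to stabilize.

\section{Examples}\label{sec4}

\subsection{Example 1: Rate of exponential variates}\label{ex1}

Let $Y_1,\dots,Y_m$ be independent exponential variables with rates $\theta e^{b_j}$, where the $b_j$ are known. Take $\Theta=[1/2,2]$ and true value $\theta=1$, so that every sub-model is correct. Then $\ell_j(\theta)=\log\theta-\theta+b_j$ and $\thetas=1$. Write
\[
\chi(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.
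\]
Given $\alpha\ge1$, take $\xi=\chi(1/3)$, and let $b_j=(\log2)/\alpha$ for $j\le m/2$ and $b_j=0$ otherwise. The tilting parameter is then $\alpha$, and $m\ws_j$ equals $4/3$ on the first half and $2/3$ on the second. Conditions (A1)--(A3) hold with an absolute constant $B$. Moreover $J=\tau=1$, $\lambda=K=10/(9m)$, and $\gamma\le C$. The right side of (\ref{BE}) is therefore of order $\alpha\sqrt{m/n}$.

\begin{proposition}\label{sharp}
There are absolute constants $c>0$ and $m_0$ such that, for all $n\ge4$, $1\le\alpha\le\sqrt n$ and $m\ge m_0$ divisible by $4$,
\[
P(\thetahat>\thetas)\ge\tfrac12+c\min\{1,\alpha\sqrt{m/n}\}.
\]
Hence the left side of (\ref{BE}) has exact order $\min\{1,\alpha\sqrt{m/n}\}$.
\end{proposition}

Now take all $b_j=0$ and any fixed $\xi\in(0,\log m)$. Proposition \ref{ties} applies with $U=Z\sim N_m(0,I_m)$ and $\Gamma=\rho(Z)$. For $m=2$ and $\xi=\chi(x)$ with $x>0$,
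\[
\Gamma=\tfrac12(Z_1+Z_2)+\tfrac x2|Z_1-Z_2|,
\]
which is skew-normal with positive mean. As $m\to\infty$, the law of large numbers shows that $\kappa_Z(t)\to t^2/2$ and that the $t$-tilted mean of $Z$ tends to $t$. Both functions are monotone, so $\rho(Z)\to\sqrt{2\xi}$ in probability. Thus $\sqrt n(\thetahat-1)\to\sqrt{2\xi}$ in probability as $m,n\to\infty$ at any relative speed. Uniform weights give an error of order $(mn)^{-1/2}$ in the same model.

\subsection{Example 2: Location of incompatible normal variates}\label{ex2}

Let $m=3$, $\Theta=[-1,1]$, and let each working model be $N(\theta,1)$. For $0<\delta\le1$, let the $Y_j$ be independent normal variables with means $(\delta/2,-\delta/2,0)$ and second moments $(1,1,1+2\delta^2\log2)$. Choose $\xi$ to be the divergence of $(2/5,2/5,1/5)$ from $\omega$. At $\theta=0$ these are the optimal weights $\ws$, the tilting parameter is $\alpha=\delta^{-2}$, and $\mu_j=EY_j$. By (\ref{pyth}), the variational formula (\ref{gibbs}) below and Hoeffding's lemma,
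\begin{equation}\label{growth}
M(\theta)-M(0)\le-\theta^2/2+\alpha^{-1}\log(\ws\cdot e^{\alpha\theta\mu})\le-3\theta^2/8.
\end{equation}
So $\thetas=0$, and (A1)--(A3) hold with an absolute constant $B$. Here $r=\mu$ and $\psi=\sum_j\ws_j(Y_j-\alpha\mu_jY_j^2/2)$. With $\sigma^2=1-\delta^2/4$,
\[
J=\frac45,\qquad K=\frac{\alpha\sigma^4+9\sigma^2/2+1+2\delta^2\log2}{25},\qquad\tau=1+\sqrt{\alpha/5}.
\]
The formula of \citet{FZ16} has the same $J$, up to sign, but replaces $K$ by $\Var(\ws\cdot Y)<1/2$. For small $\delta$ it therefore understates the variance by a factor of order $\alpha$.

In this example $\lambda\ge c$ and $\gamma\le C$. By Proposition \ref{main}, the error of $\thetahat$ has exact order $\sqrt{\alpha/n}$ for $1\le\alpha\le c\sqrt n$. This runs through all the rates in Proposition \ref{rate}, from $n^{-1/2}$ to $n^{-1/4}$. No other estimator of $\thetas$ does better.

\begin{proposition}\label{minimax}
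For the working models and $\xi$ of this example, there are absolute constants $B$ and $c>0$ with the following property. Let $1\le\alpha_0\le c\sqrt n$, and let $T$ be any estimator. Then some law of $X$ satisfying (A1)--(A3), with $\alpha_0/2\le\alpha\le2\alpha_0$, has $P(|T-\thetas|\ge c\sqrt{\alpha_0/n})\ge c$.
\end{proposition}

\section{Conclusion and final remarks}\label{sec5}

The number of sub-likelihoods does not by itself limit the accuracy of the D-McLE. The rate is governed by the tilting parameter $\alpha$, and the normal approximation by $\gamma/\sqrt n$ and $\alpha/\sqrt{n\lambda}$. When these are small, standard errors should be computed from (\ref{JK}). When the best sub-models are tied, the weights follow the noise, and normal-theory intervals can be off center.

Some questions remain. The dimension $p$ is fixed here, and the results that are uniform in $m$ use exponential moments. Conditions (A3) and (A4) do not cover every sequence of models; for the others we have only the rate in Proposition \ref{rate}. We also have not constructed confidence regions that remain valid across the transition between the two regimes, or after a data-driven choice of $\xi$.

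\appendix
\section*{Appendix}

For a probability vector $\nu$ and an array $y$, let $\|y\|_\nu=\inf\{s>0:\nu\cdot e^{|y|/s}\le2\}$. This is an Orlicz norm in the index $j$. Using it in place of the maximum norm is what removes the dependence on $m$. Recall the Gibbs variational formula
\begin{equation}\label{gibbs}
\log(\nu\cdot e^y)=\max_w\{w\cdot y-D(w\|\nu)\}.
\end{equation}
We also have $\log\{\nu\cdot e^{t(y-\nu\cdot y)}\}\le Ct^2\|y\|_\nu^2$ for $|t|\,\|y\|_\nu\le c$. Applying (\ref{gibbs}) to $|y|/\|y\|_\nu$, and to $t(y-\nu\cdot y)$ with the best such $t$, gives
\begin{equation}\label{transport}
w\cdot|y|\le(D+1)\|y\|_\nu,\qquad |(w-\nu)\cdot y|\le C(\sqrt D+D)\|y\|_\nu,\qquad D=D(w\|\nu).
\end{equation}
Let $\Ent(x)=-x\log x-(1-x)\log(1-x)$. If $w'$ and $w''$ have disjoint supports, then
\begin{equation}\label{chain}
D((1-x)w'+xw''\|\nu)=(1-x)D(w'\|\nu)+xD(w''\|\nu)-\Ent(x).
\end{equation}
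By (A1), the functions $\ell_j$ and their first three derivatives are bounded by $C$. Put
\[
d_j(\theta)=\ell_{nj}(\theta)-\ell_j(\theta),\qquad N_j=\max_{0\le k\le2}\sup_{\Theta}|\nabla^kd_j|,\qquad \epsilon=\|N\|_\omega+\|N\|_{\ws}.
\]

\begin{lemma}\label{noise}
Under (A1) and (A2), $P(\epsilon>Cx/\sqrt n)\le4e^{-x}$ and $P(\|F(X)\|_\nu>Cx)\le2e^{-x}$ for all $x\ge1$ and every fixed $\nu$. For each $t>0$ and $n\ge Ct^2$, $E\exp(t\sqrt nN_j)$ is bounded by a constant depending only on $t,B,p$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{noise}.}
The convex set $\Theta$ has bounded diameter and contains a ball of radius $1/B$. Morrey's inequality with exponent $p+1$ and Jensen's inequality therefore give, for $s\ge p+1$,
\[
N_j^s\le C^s\sum_{k=0}^3\int_\Theta|\nabla^kd_j(\theta)|^s\,d\theta.
\]
Bernstein's moment inequality at each $\theta$ yields $\{E(\sqrt nN_j)^s\}^{1/s}\le C(\sqrt s+s/\sqrt n)$. Summing the exponential series proves the last claim, and also $E\exp(\sqrt nN_j/C)\le2$ for all $n$.

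Now let $y$ be any random array with $Ee^{|y_j|/b}\le2$ for all $j$. If $\|y\|_\nu>bx$ with $x\ge1$, then Jensen's inequality gives $\nu\cdot e^{|y|/b}\ge(\nu\cdot e^{|y|/(bx)})^x>2^x$. By Markov's inequality this has probability at most $2^{1-x}$. Apply this to $\sqrt nN$ and to $F(X)$. \hfill$\square$

\medskip
For $w\in\W$ put $\phi_w(h)=M^\ast-w\cdot\ell(\thetas+h)$ and $G(w)=\phi_w(0)\ge0$. The next lemma turns growth in $\theta$ into joint growth in $(\theta,w)$.

\begin{lemma}\label{joint}
Under (A1) and (A2), for all $w\in\W$ and $\thetas+h\in\Theta$:
(i) $|w\cdot\mu|^2\le CG(w)$, and in particular $\ws\cdot\mu=0$;
(ii) $G(w)+|h|^2\le C\phi_w(h)$;
(iii) if $G(w)\le c$, then $-w\cdot H\succeq I_p/B$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{joint}.}
By (A2), $\phi_w(h)\ge|h|^2/B$. By Taylor's theorem,
\[
|\phi_w(h)-G(w)+h^T(w\cdot\mu)|\le C|h|^2.
\]
Taking $h=c\,(w\cdot\mu)$ with $c$ small proves (i). It follows that $G(w)\le\phi_w(h)+C|h|\sqrt{G(w)}+C|h|^2$ for every $h$, which proves (ii). Averaging $\phi_w(h)$ and $\phi_w(-h)$ gives
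$|h|^2/B\le G(w)-h^T(w\cdot H)h/2+C|h|^3$ for $|h|\le1/B$. Taking $|h|$ to be a small constant proves (iii). \hfill$\square$

\subsection*{Proof of Proposition \ref{rate}}

From now on $h=\thetahat-\thetas$. Write $G=G(\hat w)$. Since $\hat w\cdot\ell_n(\thetahat)\ge\ws\cdot\ell_n(\thetas)$,
\[
\phi_{\hat w}(h)\le\hat w\cdot\{d(\thetahat)-d(\thetas)\}+(\hat w-\ws)\cdot d(\thetas).
\]
By (\ref{transport}) with $\nu=\omega$, the right side is at most $C\epsilon$, and its first term is at most $C\epsilon|h|$. Lemma \ref{joint}(ii) gives $G+|h|^2\le C\epsilon$.

If $\alpha<\infty$, then $D(\hat w\|\ws)\le\alpha G$ by (\ref{pyth}). Using (\ref{transport}) with $\nu=\ws$ for the second term, we get
\[
G+|h|^2\le C\epsilon\,(|h|+\sqrt{\alpha G}+\alpha G).
\]
If $\alpha\epsilon\le c$, this implies $G+|h|^2\le C(1+\alpha)\epsilon^2$. If $\alpha\epsilon>c$, the same bound follows from $G+|h|^2\le C\epsilon$. Thus, for every sample,
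\begin{equation}\label{basic}
G(\hat w)+|h|^2\le C\min\{\epsilon,(1+\alpha)\epsilon^2\}.
\end{equation}
Lemma \ref{noise} completes the proof. \hfill$\square$

\subsection*{Proof of Proposition \ref{main}}

Write $E_\ast y=\ws\cdot y$, $\|y\|=\|y\|_{\ws}$ and $|y|_k=(E_\ast|y|^k)^{1/k}$, so that $|y|_k\le Ck\|y\|$. Let $\Pi$ be the orthogonal projection in $L^2(\ws)$ onto the complement of the span of $1$ and $a$. Since $a$ equals $\alpha\ell(\thetas)$ plus a constant, $r=\Pi\mu$. By (A3), $E_\ast e^{|a|}\le E_\ast e^a+E_\ast e^{-a}\le B+1$, so $\|a\|\le C$. Also $1/B\le v\le C\alpha^2$, so $\alpha\ge c$.

\begin{lemma}\label{linear}
Assume (A1)--(A3).
(i) If $\|y\|\le c$, then $|A(a+y)-1|\le C\|y\|$ and
\[
\left|W(a+y)/\ws-1-\Pi y\right|_6\le C\|y\|^2.
\]
(ii) $\|\mu\|\le C/\sqrt\alpha$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{linear}.}
(i) For $s\in\mathbb{R}$ with $\sigma=|s|+\|y\|\le c$, let $w^{s,y}$ be proportional to $e^{(1+s)(a+y)}$. Then $q=w^{s,y}/\ws$ equals $e^\zeta/E_\ast e^\zeta$, where $\zeta=sa+(1+s)y$ and $\|\zeta\|\le C\sigma$. The inequality $|e^\zeta-1-\zeta|\le\zeta^2e^{|\zeta|}$ and the Cauchy--Schwarz inequality give
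\begin{equation}\label{qexp}
|q-1-s(a-E_\ast a)-(y-E_\ast y)|_6\le C\sigma^2.
\end{equation}
Since $D(w^{s,y}\|\ws)\le|q-1|_2^2\le C\sigma^2$,
\begin{equation}\label{klexp}
D(w^{s,y}\|\omega)-\xi=E_\ast\{(q-1)a\}+D(w^{s,y}\|\ws)=sv+\Cov_\ast(a,y)+O(\sigma^2).
\end{equation}
The case $y=0$ is trivial. Otherwise, because $v\ge1/B$, the right side has opposite signs at $s=\pm C_1\|y\|$ when $C_1$ is large and $\|y\|$ is small. It therefore has a root $s$ between these points. At the root, $A(a+y)=1+s$, $W(a+y)=w^{s,y}$ and $s=-\Cov_\ast(a,y)/v+O(\|y\|^2)$. Substituting in (\ref{qexp}) proves (i).

(ii) Let $w^\circ=w^{-c_1,0}$ with $c_1$ small. By (\ref{qexp}) and (\ref{klexp}), $w^\circ\cdot|a|\le C$ and $D(w^\circ\|\omega)\le\xi-c$. Let $w$ satisfy $D(w\|\ws)\le1$. Then $w\cdot|a|\le C$ by (\ref{transport}), and $D(w\|\omega)=D(w\|\ws)+w\cdot a\le C$. By convexity, $w'=(1-c_2)w^\circ+c_2w$ lies in $\W$ for a small constant $c_2$. We have $\alpha G(w')=\xi-w'\cdot a\le C$, and likewise for $w^\circ$. Lemma \ref{joint}(i), applied to $w'$ and $w^\circ$, gives $\sqrt\alpha\,|w\cdot\mu|\le C_2$.

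If $D=D(w\|\ws)>1$, apply this bound to $w/D+(1-1/D)\ws$ and use $\ws\cdot\mu=0$. We conclude that $\sqrt\alpha\,|w\cdot\mu|\le C_2\max\{1,D(w\|\ws)\}$ for every $w$. By (\ref{gibbs}), $\log E_\ast\exp(\sqrt\alpha\,x^T\mu/C_2)\le1$ for every unit vector $x$. This proves (ii). \hfill$\square$

\medskip
\noindent\textit{Step 1: the matrix $J$.} By Lemma \ref{linear}(i), the optimal weights $W\{\ell(\theta)\}$ are unique for $\theta$ near $\thetas$. So $M$ is differentiable there, with $\nabla M(\theta)=W\{\ell(\theta)\}\cdot\nabla\ell(\theta)$. Taking $y=\alpha\{\ell(\thetas+x)-\ell(\thetas)\}$ in the lemma gives $\nabla M(\thetas+x)=-Jx+o(|x|)$ as $x\to0$. By (A2), $J\succeq(2/B)I_p$.

\medskip
\noindent\textit{Step 2: a deterministic expansion.} Put $\eta=\alpha\epsilon$, and work on the event $\mathcal{O}=\{\eta\le c\}$. By (\ref{basic}), $\sqrt\alpha\,|h|\le C\eta$. Hence $|h|+\epsilon\le C\eta$, and $\thetahat$ is an interior point. Write $d=d(\thetas)$, $\nabla d=\nabla d(\thetas)$ and $y=\alpha\{\ell_n(\thetahat)-\ell(\thetas)\}$. Taylor's theorem and Lemma \ref{linear}(ii) give
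\[
\|y-\alpha(\mu^Th+d)\|\le C\alpha(|h|^2+|h|\epsilon)\le C\eta^2,\qquad\|y\|\le C\eta.
\]
Now $a+y$ equals $\alpha\ell_n(\thetahat)$ plus a constant. So Lemma \ref{linear}(i) shows that $q=\hat w/\ws$ satisfies
\begin{equation}\label{what}
|q-1-\alpha(r^Th+\Pi d)|_6\le C\eta^2,\qquad |q-1|_6+|\hat\alpha/\alpha-1|\le C\eta.
\end{equation}
As $\thetahat$ maximizes $\hat w\cdot\ell_n(\theta)$ and $E_\ast\mu=0$,
\[
0=E_\ast\{q\,u_n(\thetahat)\}=E_\ast\{(q-1)\mu\}+E_\ast[q\{u_n(\thetahat)-\mu\}].
\]
By (\ref{what}), the first term is $\alpha E_\ast(rr^T)h+\alpha E_\ast(rd)+O(\eta^2|\mu|_2)$. Since
\[
u_{nj}(\thetahat)-\mu_j=H_jh+\nabla d_j+O(|h|^2+|h|N_j),
\]
the second is $(E_\ast H)h+E_\ast\nabla d+O\{\eta(|h|+\epsilon)\}$.

We have $E\psi(X)=0$, because $E_\ast\mu=0$ and $E_\ast\{r\ell(\thetas)\}=0$. So the sample mean of $\psi$ is $\bar\psi=E_\ast(\nabla d+\alpha rd)$, and $|\bar\psi|\le C\tau\epsilon$. As $\eta|\mu|_2\le\tau\epsilon$, we obtain $|Jh-\bar\psi|\le C\eta(\tau\epsilon+|h|)$. By Step 1, for $c$ small,
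\begin{equation}\label{bahadur}
|h|\le C\tau\epsilon,\qquad|Jh-\bar\psi|\le C\alpha\tau\epsilon^2\qquad\text{on }\mathcal{O}.
\end{equation}

\medskip
\noindent\textit{Step 3: normal approximation.} We use Corollary 2.2 of \citet{SZ22}. Let $V=\sum_iV_i$, where $V_i$ is a centered function of $X^{(i)}$ and $\Var(V)=I_p$. Suppose $\Delta\ge0$, $|T-V|\le\Delta$ on an event $\mathcal{O}$, and $\Delta^{(i)}$ does not depend on $X^{(i)}$. Then the distance over convex sets between the law of $T$ and $N_p(0,I_p)$ is at most
\begin{equation}\label{SZ}
259\sqrt p\sum_iE|V_i|^3+2E(|V|\Delta)+2\sum_iE(|V_i|\,|\Delta-\Delta^{(i)}|)+P(\mathcal{O}^c).
\end{equation}

Take $T=\sqrt nK^{-1/2}Jh$ and $V_i=(nK)^{-1/2}\psi(X^{(i)})$. The first term is $C\gamma/\sqrt n$. By (\ref{bahadur}) we may take $\Delta=C\alpha\epsilon^2\sqrt{n/\lambda}$. Define $\epsilon^{(i)}$ and $\Delta^{(i)}$ by replacing $X^{(i)}$ with an independent copy $X'$. This changes $N_j$ by at most $\{F_j(X^{(i)})+F_j(X')\}/n$. Lemma \ref{noise} therefore gives $E\epsilon^4\le Cn^{-2}$ and $E(\epsilon-\epsilon^{(i)})^4\le Cn^{-4}$. Hence
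\[
E\Delta^2\le\frac{C\alpha^2}{n\lambda},\qquad E(\Delta-\Delta^{(i)})^2\le\frac{C\alpha^2}{n^2\lambda}.
\]
Since $E|V|^2=p$ and $E|V_i|^2=p/n$, the second and third terms of (\ref{SZ}) are at most $C\alpha/\sqrt{n\lambda}$. Finally, $|\psi(X)|\le C\tau\|F(X)\|$, so $\lambda\le C$ and $\gamma\le C\lambda^{-3/2}$. Thus $P(\mathcal{O}^c)\le C\alpha/\sqrt n\le C\alpha/\sqrt{n\lambda}$. This proves (\ref{BE}).

\medskip
\noindent\textit{Step 4: standard errors.} Suppose the right side of (\ref{BE}) tends to zero. Then $\eta/\sqrt\lambda=o_p(1)$ and $P(\mathcal{O})\to1$, so we may work on $\mathcal{O}$. By (\ref{bahadur}), $|u_n(\thetahat)-\mu|_6\le C\tau\epsilon$.

The residuals $r$ come from regressing $\mu$ on $(1,a)$ under $\ws$, and the residuals $\hat r$ from regressing $u_n(\thetahat)$ on $(1,a+y)$ under $q\ws$. The first Gram matrix has bounded entries and determinant $v\ge1/B$. By (\ref{what}) and H\"older's inequality, the two Gram matrices differ by $O(\eta)$, and the cross moments differ by $O(\eta|\mu|_2+\tau\epsilon)=O(\tau\epsilon)$. The population coefficients are $O(|\mu|_2)$, so the two sets of coefficients differ by $O(\tau\epsilon)$. It follows that
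\[
|\hat r-r|_6\le C\tau\epsilon,\qquad|\hat\alpha q\hat r-\alpha r|_{3/2}\le C\tau\eta.
\]
By Lemma \ref{linear}(ii), $|r|_6\le C/\sqrt\alpha$ and $\tau\le C\sqrt\alpha$. H\"older's inequality now gives
\[
|\hat J-J|\le C\eta,\qquad|\hat\psi(X^{(i)})-\psi(X^{(i)})|\le C\tau\eta\,|F(X^{(i)})|_3.
\]
Therefore $\sqrt n\,|K^{-1/2}(\hat J-J)h|\le C\sqrt n\,\epsilon\eta/\sqrt\lambda=o_p(1)$, and the sample mean of $|K^{-1/2}(\hat\psi-\psi)|^2$ is $O_p\{\alpha^2/(n\lambda)\}=o_p(1)$. The sample mean of $K^{-1/2}\psi\psi^TK^{-1/2}-I_p$ has moment of order $3/2$ at most $C\gamma/\sqrt n$, by the von Bahr--Esseen inequality. Hence $K^{-1/2}\hat KK^{-1/2}\to I_p$ in probability. The $\chi^2_p$ limit follows from (\ref{BE}) and Slutsky's lemma. \hfill$\square$

\subsection*{Proof of Proposition \ref{ties}}

It suffices to show that every sequence of admissible models, with $n\to\infty$, has a subsequence along which the distance tends to zero. Put $z_j=\sqrt n\{\ell_{nj}(\thetas)-M^\ast\}$ and $U_{nj}=\sqrt n\,\nabla d_j(\thetas)$. Let $\W_S$ be the set of $w\in\W$ supported on $S$; these are the $w$ with $D(w\|\omega_S)\le\xi_S$. For large $n$, Lemma \ref{joint}(iii) gives $-w\cdot H\succeq I_p/B$ on $\W_S$, so $\Gamma$ is well defined.

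Call a random array $y$ \emph{tame} if $\limsup_n\max_jEe^{t|y_j|}<\infty$ for every $t>0$. By Lemma \ref{noise}, $\sqrt nN$, $U_n$ and $H$ are tame. So are $z$, $Z$ and $U$ on $S$, extended by zero. For $w,w'\in\W$ and $L,t>0$, formula (\ref{gibbs}) applied to $t(|y|-L)_+$ gives
\[
|(w-w')\cdot y|\le L\sum_j|w_j-w_j'|+\frac2t\left\{\xi+\log\left(1+e^{-tL}\,\omega\cdot e^{t|y|}\right)\right\}.
\]
Let $n$, then $L$, then $t$ tend to infinity. For tame $y$ and random $w,w'\in\W$ we obtain
\begin{equation}\label{tame}
\textstyle\sum_j|w_j-w_j'|=o_p(1)\quad\Longrightarrow\quad(w-w')\cdot y=o_p(1).
\end{equation}

\medskip
\noindent\textit{Step 1: the noise breaks the ties.} We show that
\begin{equation}\label{tight}
P\{A_S(z)>t\}\le C(t^{-1}+n^{-1/2}),\qquad t>0.
\end{equation}
Suppose $A_S(z)>t$, and let $w$ be proportional to $e^{tz_j}$ on $S$. Then $D(w\|\omega_S)\le\xi_S$, and so $\sum_jw_j|\log(m_Sw_j)|\le B+1$. Write $\max_jw_j=1-x$. By (\ref{chain}) and (A4),
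\[
(1-x)\log m_S-\Ent(x)\le\xi_S\le\min\{B,\ \log m_S-1/B\}.
\]
If $x\le1/2$, this gives $\log m_S\le2(B+1)$ and then $1/B\le2(B+1)x+\Ent(x)$. So $x\ge c$ in all cases.

Two independent draws from $w$ are thus distinct with probability at least $c$. By Markov's inequality, for a large constant $L$, with probability at least $c/2$ they are distinct and both satisfy $|\log(m_Sw_j)|\le L$. Each such pair $(j,l)$ has probability at most $e^{2L}/m_S^2$ and satisfies $|z_j-z_l|\le2L/t$. So at least $ce^{-2L}m_S^2/2$ pairs of distinct indices in $S$ satisfy this last inequality. By (A4)(iii) and the classical Berry--Esseen theorem, a given pair does so with probability at most $C(t^{-1}+n^{-1/2})$. Markov's inequality for the number of such pairs proves (\ref{tight}).

\medskip
\noindent\textit{Step 2: linearization.} Let $\pi=\sum_{j\notin S}\hat w_j$. By (A4), $G(\hat w)\ge\pi/B-B/\sqrt n$. So (\ref{basic}) gives $\pi=O_p(n^{-1/2})$, $G(\hat w)=o_p(1)$ and $h=o_p(1)$. Since $\mu_j=0$ on $S$, the equation $\hat w\cdot u_n(\thetahat)=0$ becomes
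\begin{equation}\label{score}
0=n^{-1/2}\,\hat w\cdot U_n+(\hat w\cdot H)h+O(\pi+|h|^2+\epsilon|h|).
\end{equation}
By Lemma \ref{joint}(iii), $h=O_p(n^{-1/2})$. Consequently $\hat w\cdot\{\ell_n(\thetahat)-\ell_n(\thetas)\}=O_p(n^{-1})$.

Let $\tilde w$ be $\hat w$ conditioned on $S$, and let $\tilde D=D(\tilde w\|\omega_S)$. By (\ref{chain}), $\tilde D\le\xi_S+o_p(1)$. Put $w'=s\tilde w+(1-s)\omega_S$, where $s=1$ if $\tilde D\le\xi_S$ and $s=\xi_S/\tilde D$ otherwise. Then $w'\in\W_S$ by convexity. Pinsker's inequality gives
\[
\textstyle\sum_j|w_j'-\hat w_j|\le2\pi+(1-s)(2\tilde D)^{1/2}\le2\pi+\{2(\tilde D-\xi_S)_+\}^{1/2}=o_p(1).
\]
Let $y_j=z_j$ on $S$ and $y_j=\sqrt nN_j$ off $S$. This array is tame, and $z_j\le y_j-\sqrt n/B$ off $S$. The optimality of $(\thetahat,\hat w)$ and (\ref{tame}) now give
\[
w'\cdot z\le W_S(z)\cdot z\le\sqrt n\{\hat w\cdot\ell_n(\thetahat)-M^\ast\}=\hat w\cdot z+o_p(1)\le w'\cdot z-\sqrt n\,\pi/B+o_p(1).
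\]
Hence $\sqrt n\,\pi=o_p(1)$ and $\{W_S(z)-w'\}\cdot z=o_p(1)$. By (\ref{pyth}) on $S$ and (\ref{tight}), $D(w'\|W_S(z))=o_p(1)$. By Pinsker's inequality and (\ref{tame}), we may replace $\hat w$ by $W_S(z)$ in (\ref{score}). Thus
\begin{equation}\label{rep}
\sqrt n\,h=-\{W_S(z)\cdot H\}^{-1}\{W_S(z)\cdot U_n\}+o_p(1).
\end{equation}

\medskip
\noindent\textit{Step 3: passage to normal variables.} Pass to a subsequence with $\xi_S\to\xi_0$. If $\xi_0=0$, then (\ref{tame}) lets us replace the weights by $\omega_S$, both in (\ref{rep}) and in $\Gamma$. The central limit theorem for $\omega_S\cdot U_n$ then finishes the proof.

Let $\xi_0>0$, and consider the random entire function
\[
\Lambda(t)=(\Lambda_0,\Lambda_1,\Lambda_2)(t)=\frac1{m_S}\sum_{j\in S}e^{tz_j}(1,U_{nj},H_j),\qquad t\in\mathbb{C}.
\]
Let $\tilde\Lambda$ be its analogue built from $(Z,U)$. By tameness, their suprema over any disc are bounded in probability. By Montel's theorem, both sequences are tight for locally uniform convergence. Pass to a subsequence along which both converge in law.

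The two limits have the same law. To see this, draw $L$ indices uniformly from $S$, independently of each other and of everything else, and average over these indices only. For large $n$ this changes $\Lambda(t)$ and $\tilde\Lambda(t)$ by at most $C_t/\sqrt L$ in $L^2$. Given the indices, the average involves only a normalized sum of independent vectors in the fixed dimension $L(p+1)$. The means of the $z_j$, the matrices $H_j$ and the third moments of the summands are bounded, so the central limit theorem applies uniformly in the indices. Letting $n\to\infty$ and then $L\to\infty$ shows that the finite-dimensional laws of the two limits agree.

Put $\kappa=t\Lambda_0'/\Lambda_0-\log\Lambda_0$ for $t\ge0$, so that $A_S(z)$ is the first point at which $\kappa$ reaches $\xi_S$. The inequality $\Lambda_0(t)\Lambda_0(-t)\ge1$ passes to the limit, so the limit of $\Lambda_0$ is positive on the real line. The corresponding function $\kappa_\infty$ is therefore real-analytic and nondecreasing, with $\kappa_\infty(0)=0$. By (\ref{tight}), $P\{\kappa_\infty(t)<\xi_0\}\le C/t$. Almost surely, then, $\kappa_\infty$ reaches $\xi_0$, and being analytic and nonconstant it is strictly increasing. The crossing point is thus almost surely a continuous functional of the function and the level. Since
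\[
(W_S(z)\cdot U_n,\ W_S(z)\cdot H)=(\Lambda_1/\Lambda_0,\ \Lambda_2/\Lambda_0)\{A_S(z)\},
\]
the continuous mapping theorem shows that (\ref{rep}) and $\Gamma$ have the same limit law. \hfill$\square$

\subsection*{Proof of Proposition \ref{fixed}}

(i) Here $0<\alpha<\infty$ and $\ell_j(\thetas)$ is not constant in $j$, so (A3) holds for some $B$. The derivation of (\ref{bahadur}) used the moment condition only through $\max_jEF_j\le C$. If $EF_j^2<\infty$, the classes $\{\nabla^k\log f_j(\cdot|\theta):\theta\in\Theta\}$, $k\le2$, are Donsker \citep[Example 19.7]{vdV98}. Hence $\epsilon=O_p(n^{-1/2})$, and the claim follows from (\ref{bahadur}) and the central limit theorem.

(ii) Here $\omega_S\in\W$ and $G(\omega_S)=0$, so $\omega_S\cdot\mu=0$ by Lemma \ref{joint}(i). Let $y$ be supported on $S$ with $\sum_jy_j=0$. If $\xi>\xi_c$, then $\omega_S+ty\in\W$ for small $t$, and the same lemma gives $y\cdot\mu=0$.

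If $\xi=\xi_c$, then $S^c$ is nonempty. Take $w=(1-\pi)(\omega_S+ty)+\pi\omega_{S^c}$ with $t^2=\pi\sqrt{\log(1/\pi)}$, and let $\pi\downarrow0$. By (\ref{chain}),
\[
D(w\|\omega)\le\xi_c+O(t^2+\pi)-\pi\log(1/\pi)\le\xi
\]
for small $\pi$. As $G(w)=O(\pi)$, Lemma \ref{joint}(i) gives $t\,|y\cdot\mu|=O(\sqrt\pi)$. So again $y\cdot\mu=0$.

In both cases $\mu_j=0$ on $S$. The variables $\log f_j(Y_j|\thetas)$, $j\in S$, have equal means, so the stated hypothesis gives (A4)(iii). Thus (A4) holds for some $B$, and Proposition \ref{ties} applies. \hfill$\square$

\subsection*{Proof of Proposition \ref{bias}}

The uniform distribution on $\{j>m^\ast\}$ has divergence at most $-\log(1-\pi_0)\le\xi$. So $M(\theta_0)=\bar\ell$ and $A\{\ell(\theta_0)\}=\infty$. If $w\in\W$ gives mass $x$ to $\{j>m^\ast\}$, then (\ref{chain}) gives $\xi\ge(1-x)\log(1/\pi_0)-\Ent(x)$. Hence $x\ge x_0$ for some $x_0>0$ depending only on $\pi_0$ and $\xi$. By (\ref{drift}), $M(\theta)\le\bar\ell-x_0|\theta-\theta_0|^2/B$. So (A2) holds with $\thetas=\theta_0$ and constant $B/x_0$. Integrating the tail bound in Proposition \ref{rate} gives the upper bound.

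For the lower bound, take working models $N(\theta,1)$ on $\Theta=[-1,1]$. Let $Y_1,Y_2,Y_3$ be independent normal variables with unit variances and means $(\delta,0,0)$, where $\delta=n^{-1/4}$. Up to a constant, $-2\ell_{nj}(\theta)=s_j^2+(\bar Y_j-\theta)^2$, where $\bar Y_j$ and $s_j^2$ are the sample mean and variance. By the central limit theorem, the event
\[
\max_j|\bar Y_j-EY_j|\le\delta/6,\qquad s_1^2<\min(s_2^2,s_3^2)-2n^{-1/2}
\]
has a positive limiting probability. On it, for large $n$, $\thetahat=\hat w\cdot\bar Y$ and $(\bar Y_1-\thetahat)^2\le(4\delta/3)^2<2n^{-1/2}$. So $\ell_{n1}(\thetahat)$ is strictly the largest of the three. As $\W$ is invariant under permutations, $\hat w_1\ge1/3$. Hence $\thetahat\ge\delta/6$, while $\theta_0=0$. \hfill$\square$

\subsection*{Proof of Proposition \ref{sharp}}

Let $\bar E_j$ be the sample mean of $e^{b_j}Y_j$, and put $d_j=1-\bar E_j$. Then $\ell_{nj}(\theta)=\log\theta-\theta+b_j+\theta d_j$. Maximizing over $\theta$ with $\hat w$ fixed shows that $\thetahat>1$ exactly when $\hat w\cdot d>0$. For every $w\in\W$ we have $\hat w\cdot(b+\thetahat d)\ge w\cdot(b+\thetahat d)$. Since $\ws$ maximizes $w\cdot b$ and $\thetahat\ge1/2$,
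\begin{equation}\label{compare}
\hat w\cdot d\ge w\cdot d-2(\ws-w)\cdot b.
\end{equation}
In particular, $\hat w\cdot d\ge\ws\cdot d$ always.

We now choose a better $w$. Let $s_j=1$ on the first half of the indices and $s_j=-1$ on the second. Split each half into fixed pairs. Within each pair, let $\sigma_j=1$ for the index with the larger $d_j$ and $\sigma_j=-1$ for the other. For $0<t\le1/8$ put
\[
w_j=(1+xs_j)(1+t\sigma_j)/m,\qquad x=1/3-4t^2.
\]
Then $D(w\|\omega)=\chi(x)+\chi(t)\le\chi(1/3)$, because $\chi(t)\le t^2$ and $\chi'\ge1/4$ on $[x,1/3]$. Also $(\ws-w)\cdot b\le2t^2/\alpha$. Let $\bar d_\pm$ be the means of $d_j$ over the two halves, and let $Q$ be the mean of $|d_j-d_l|$ over the pairs $\{j,l\}$. By (\ref{compare}),
\begin{equation}\label{gain}
\hat w\cdot d\ge\ws\cdot d+tQ/3-2t^2|\bar d_+-\bar d_-|-4t^2/\alpha.
\end{equation}

Define $Q'$ like $Q$, but with each difference divided by the mean $1-\bar d_\pm$ of the $\bar E_j$ over its half. The $\bar E_j$ are independent gamma variables with a common scale, so $Q'$ is independent of $(\bar d_+,\bar d_-)$. The same independence gives $EQ'=E|d_1-d_2|\ge c/\sqrt n$ and $E(Q')^2\le E(d_1-d_2)^2=2/n$. By the Paley--Zygmund inequality, $P(Q'\ge2c_1/\sqrt n)\ge c$ for some absolute $c_1\in(0,1]$.

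Suppose that this event occurs and that $|\bar d_\pm|\le n^{-1/2}$. Then $Q\ge c_1/\sqrt n$. Taking $t=c_1\alpha/(48\sqrt n)$ in (\ref{gain}) and using $\alpha\le\sqrt n$ gives $\hat w\cdot d\ge\ws\cdot d+c_2\alpha/n$, with $c_2=c_1^2/288$. Since $\ws\cdot d=(2\bar d_++\bar d_-)/3$,
\[
P(\thetahat>1)\ge P(\ws\cdot d>0)+c\,P\left(-c_2\alpha/n<\ws\cdot d\le0,\ |\bar d_\pm|\le n^{-1/2}\right).
\]
The vector $\sqrt{mn/2}\,(\bar d_+,\bar d_-)$ is a standardized sum of $mn/2$ independent vectors with a fixed law. For this vector, the first event is a half-plane through the origin. The second is the intersection of a square containing $[-1,1]^2$ with a strip that touches the origin and has width of order $\alpha\sqrt{m/n}$. Both sets are convex, so (\ref{SZ}) with $\Delta=0$ gives
\[
P(\thetahat>1)\ge\tfrac12+c\min\{1,\alpha\sqrt{m/n}\}-C/\sqrt{mn}.
\]
The last term is absorbed when $m\ge m_0$. \hfill$\square$

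\subsection*{Proof of Proposition \ref{minimax}}

Take the law in Section \ref{ex2} with $\delta=\alpha_0^{-1/2}$, and reduce $\Var(Y_1)$ by $2s\delta^2$, where $s\ge0$ is small. Up to an additive constant, $M(\delta t)=\delta^2g(t,s)$, where
\[
g(t,s)=-t^2/2+\rho(t/2+s,\,-t/2,\,-\log2)
\]
does not depend on $\delta$. By (\ref{growth}), $g(t,0)\le g(0,0)-3t^2/8$. Also $|g(t,s)-g(t,0)|\le s$. By the implicit function theorem, $A$ and $W$ are smooth near $(0,0,-\log2)$, so $g$ is smooth near the origin. Lemma \ref{linear}(i) gives $g_{tt}(0,0)=-4/5$ and $g_{ts}(0,0)=1/5$.

It follows that, for $s\le c$, the function $g(\cdot,s)$ has a unique maximizer $t_s=s/4+O(s^2)$, with quadratic growth uniformly in $s$. By continuity, (A1)--(A3) hold with an absolute $B$, and $\alpha_0/2\le\alpha\le2\alpha_0$.

Compare $s=0$ with $s=\alpha_0/\sqrt n$. The two targets differ by $\delta t_s\ge c\sqrt{\alpha_0/n}$. The two laws differ only by $2/\sqrt n$ in one normal variance, so the Kullback--Leibler divergence between the two samples is bounded. Le Cam's two-point inequality completes the proof. \hfill$\square$

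\end{document}
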